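# Bernstein's Inequality under Negative Regression Dependence and Wavelet Estimation of Density Derivatives from Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that sums of arbitrary bounded functions of negatively regression dependent (NRD) variables satisfy Bernstein's inequality with the variance doubled. The functions need not be monotone. The factor two is optimal, and under negative association no constant factor suffices. We then take the lifetimes and the censoring times to be two independent NRD vectors, each with identical marginals, and work on an interval that ends before the support of the observed times does. There we obtain a Bernstein inequality for all bounded Kaplan–Meier integrals. It follows that a penalized wavelet estimator of the $d$th derivative of a density in $B^s_{p,\infty}$ attains the independent-sample rate $n^{-2(s-d)/(2s+1)}$ when $s>\max(d,1/p)$ and $p(2s+1)>2(2d+1)$. It needs bounds on the density and on the probability of remaining at risk, but not $s$ or $p$. For $p\ge2$, a linear estimator attains the rate under pairwise NRD alone.

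*Key words and phrases:* Bernstein inequality, Besov space, censored data, derivative of a density, negative regression dependence, spectral independence, wavelets.

## 1 Introduction

The lifetimes in a study are often negatively dependent. Units may compete for a fixed resource, or be drawn without replacement, or be taken one from each stratum. The same can be true of censoring times, for instance when entry dates are allotted from a fixed schedule.

Let $X=(X_1,\dots,X_n)$ be nonnegative lifetimes with common distribution function $F$. Let $Y=(Y_1,\dots,Y_n)$ be nonnegative censoring times with common distribution function $G$, and suppose that the vectors $X$ and $Y$ are independent. The data are
$$Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i).$$
Put $H(t)=\mathbf P(Z_1\le t)$ and $H_1(t)=\mathbf P(Z_1\le t,\delta_1=1)$, and let $H_n$ and $H_{1n}$ be their empirical versions. A bar denotes one minus a distribution function. The Kaplan–Meier estimator is
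$$\hat F_n(t)=1-\prod_{u\le t}\Big(1-\frac{H_{1n}\{u\}}{\bar H_n(u-)}\Big).\tag{1.1}$$
When $F$ has a density $f$, we wish to estimate $f^{(d)}$ for an integer $d\ge0$.

Wavelet estimators of $f^{(d)}$ go back to Prakasa Rao (1996). Chaubey, Doosti, Shirazi and Prakasa Rao (2010) adapted them to censoring, building on Stute (1995) and Li (2007), and Shirazi *et al.* (2012) added block thresholding. Those arguments use independent observations. Negatively associated (NA) samples were considered by Chaubey *et al.* (2008) and Kou and Chesneau (2022), and with censoring by Shi *et al.* (2019). The question common to this work is whether the rates for complete independent data survive censoring and negative dependence.

The obstacle is that a wavelet is not monotone. The general inequalities for negatively dependent variables concern monotone functions (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998; Shao, 2000). A wavelet at level $j$ is a difference of two monotone functions, but these have variances of order $2^j$, while the wavelet has variance of order one. Non-monotone functions have been handled in particular models, such as sampling without replacement (Hoeffding, 1963), Latin hypercubes (Owen, 1997) and Gaussian vectors (Chen *et al.*, 2015). They have also been handled for binary variables (Pemantle and Peres, 2014; Garbe and Vondrák, 2018), where every function of one coordinate is monotone.

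Our objective is to remove the monotonicity requirement for all real-valued NRD vectors. We first bound the variance of an arbitrary additive statistic by twice its value under independence. We then show that any such variance bound, if it persists under conditioning, implies Bernstein's inequality.

The persistent bound is a form of the *spectral independence* of Anari *et al.* (2020). Gaussian-type bounds have been derived from it under further hypotheses, such as conditional probabilities bounded below (Chen *et al.*, 2021), validity under all exponential tilts (Anari *et al.*, 2022), or an $\ell_\infty$ version of the bound (Kaufman *et al.*, 2022). We need none of these, which matters because lifetimes are continuous.

Section 2 defines the dependence conditions and the estimators. Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

We call a real random vector $X$ *NRD* if, for every index set $J$ and every $i\notin J$, the conditional law of $X_i$ given $X_J=x$ is stochastically nonincreasing in $x$. The order on $x$ is coordinatewise, and monotonicity is required for some version of the conditional law, on a set of full measure. If this is required only for $|J|=1$, we call $X$ *pairwise NRD* (Lehmann, 1966).

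Our NRD condition is implied by the full negative regression condition of Dubhashi and Ranjan (1998), which allows a subvector in place of $X_i$. For the relation of that condition to negative association, see Su and Hu (2026). The following vectors are NRD:

- independent variables, samples without replacement, one-dimensional Latin hypercube samples, and multinomial and Dirichlet vectors, as their explicit conditional laws show;
- independent log-concave variables conditioned on their sum, by Efron (1965);
- nondegenerate Gaussian vectors with nonpositive correlations, since conditioning on a coordinate keeps the remaining covariances nonpositive.

The property is preserved by strictly increasing maps of the coordinates, by passing to subvectors, and by joining independent vectors.

Let $A\ge1$, and let $W=(W_1,\dots,W_n)$ have coordinates in Polish spaces. We say that $W$ satisfies $(V_A)$ if
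$$\operatorname{Var}\sum_i g_i(W_i)\le A\sum_i\operatorname{Var}g_i(W_i)\tag{2.1}$$
for all square integrable $g_i(W_i)$. We say that $W$ satisfies $(S_A)$ if, for every $J$ including the empty set, almost every conditional law of $(W_i)_{i\notin J}$ given $W_J$ satisfies $(V_A)$. By iterated conditioning, $(S_A)$ is inherited by almost every conditional law given one coordinate.

In the censoring model we fix $T>0$ and $\gamma>0$ and assume
$$\bar H(T)=\bar F(T)\bar G(T)\ge\gamma.\tag{2.2}$$
Apart from this, $G$ is arbitrary and unknown.

Let $\{\psi_{jk}:j\ge j_*,\ 1\le k\le N_j\}$ be the orthonormal wavelet basis of $L_2[0,T]$ of Cohen *et al.* (1993), with regularity $r>d$. The scaling functions are included in level $j_*$. Then $2^j\le N_j\le2^{j+1}$, each $\psi_{jk}$ has support of length $O(2^{-j})$, and
$$\sup_t\sum_k|\psi_{jk}(t)|\le C2^{j/2},\qquad \Big\|\sum_{j,k}c_{jk}\psi_{jk}^{(d)}\Big\|_2^2\le C\sum_{j,k}4^{jd}c_{jk}^2.\tag{2.3}$$
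Here $\|\cdot\|_2$ is the norm of $L_2[0,T]$. Put $\beta_{jk}=\int_0^T\psi_{jk}f$. For $1\le p\le\infty$, let $\mathcal F^s_p(M,B)$ be the set of densities with $f\le B$ on $[0,T]$ and
$$\|\beta_{j\cdot}\|_{l_p}\le M2^{-j(s+1/2-1/p)},\qquad j\ge j_*.\tag{2.4}$$
Condition (2.4) defines a ball of $B^s_{p,\infty}$, so it covers $B^s_{p,q}$ for every $q$.

The empirical coefficients are $\hat\beta_{jk}=\int_{[0,T]}\psi_{jk}\,d\hat F_n$. We consider the linear and penalized estimators
$$\hat f^{(d)}=\sum_{j\le j_0}\sum_k\hat\beta_{jk}\psi^{(d)}_{jk},\qquad \tilde f^{(d)}=\sum_{j\le j_1}\sum_{k\in\hat K_j}\hat\beta_{jk}\psi^{(d)}_{jk}.\tag{2.5}$$
The first is an analogue, on the interval, of the estimator of Chaubey *et al.* (2010). In the second, $2^{j_1}\le n/\log n<2^{j_1+1}$, and $\hat K_j$ minimizes
$$\sum_{k\notin K}\hat\beta_{jk}^2+\pi_j(|K|),\qquad \pi_j(m)=\frac{\tau m}{n}\log\frac{eN_j}{m},\quad \pi_j(0)=0,$$
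over $K\subset\{1,\dots,N_j\}$. This penalty is of the type introduced by Birgé and Massart (2001).

## 3 Main Results

The first two theorems do not require identical marginals.

**Theorem 3.1.** *Every pairwise NRD vector satisfies $(V_2)$. Every NRD vector satisfies $(S_2)$.*

**Theorem 3.2.** *Let $W$ satisfy $(S_A)$, and let each $g_i$ be measurable with values in an interval of length $b$. Put*
$$S=\sum_i\{g_i(W_i)-\mathbf Eg_i(W_i)\},\qquad\sigma^2=\sum_i\operatorname{Var}g_i(W_i).$$
*Then*
$$\log\mathbf Ee^{\lambda S}\le\tfrac12A\lambda^2\sigma^2(1+3A|\lambda|b)\qquad\text{for }|\lambda|\le1/(5Ab),\tag{3.1}$$
*and $\mathbf P(S>\sigma\sqrt{2Ax}+5Abx)\le e^{-x}$ for all $x>0$. In particular, for every NRD vector,*
$$\mathbf P\big(S>2\sigma\sqrt x+10bx\big)\le e^{-x}.\tag{3.2}$$

Both terms of (3.2) are needed, and the hypothesis cannot be changed to negative association. Recall that a vector is NA if nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.

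**Proposition 3.3.**

*(a) The constant $2$ cannot be lowered in Theorem 3.1. It cannot be lowered in (3.2) either, whatever constant replaces $10$.*

*(b) There are NRD vectors in $\{-1,0,1\}^n$ whose number $N$ of zeros satisfies $\mathbf EN\le1/8$ and $\mathbf P(N\ge k)\to9^{-k}$ as $n\to\infty$. Thus the term linear in $x$ in (3.2) cannot be replaced by $o(x)$, as it can for independent variables by Bennett's inequality.*

*(c) For every continuous $F$, there are NA vectors with marginals $F$ and functions $|g_n|\le1$ such that $\liminf_n n^{-2}\operatorname{Var}\sum_{i\le n}g_n(X_i)>0$.*

The remaining results concern the censoring model of Section 1 under (2.2). We write $C_\gamma$ for constants that depend only on $\gamma$.

**Theorem 3.4.** *Let $X$ and $Y$ be NRD, and let $g$ be bounded, measurable and zero outside $[0,T]$. For every $x\ge1$, with probability at least $1-5e^{-x}$,*
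$$\Big|\int g\,d(\hat F_n-F)\Big|\le2\Big(\frac xn\int\frac{g^2(t)}{\bar G(t-)}\,dF(t)\Big)^{1/2}+C_\gamma\Big(\sqrt{\frac xn}\int|g|\,dF+\frac xn\|g\|_\infty\Big).\tag{3.3}$$

**Theorem 3.5.** *Let $\max(d,1/p)<s<r$, $f\in\mathcal F^s_p(M,B)$ and $n\ge2$.*

*(i) Suppose that $X$ and $Y$ are pairwise NRD, $p\ge2$ and $2^{j_0}\asymp n^{1/(2s+1)}$. Then*
$$\mathbf E\|\hat f^{(d)}-f^{(d)}\|_2^2\le Cn^{-2(s-d)/(2s+1)}.$$

*(ii) Suppose that $X$ and $Y$ are NRD and $p(2s+1)>2(2d+1)$. Let $\tau\ge\tau_0$, where $\tau_0$ depends only on $B,\gamma,d$ and the basis. Then*
$$\mathbf E\|\tilde f^{(d)}-f^{(d)}\|_2^2\le Cn^{-2(s-d)/(2s+1)}.$$

*The constants $C$ do not depend on $n$, $f$, $G$ or the joint laws of $X$ and $Y$.*

This is the minimax order for independent uncensored data (Stone, 1982; Donoho *et al.*, 1996), which are a special case of our model. There is no logarithmic loss in (ii), although $\tilde f^{(d)}$ does not use $s$, $p$ or $M$. The condition on $p$ in (ii) is automatic if $p\ge2$ or $d=0$.

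The conclusion is not confined to wavelets. Let $F^T$ be the law on $[0,T]\cup\{\infty\}$ obtained from $F$ by moving all mass beyond $T$ to $\infty$. Write $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

**Theorem 3.6.** *Let $X$ and $Y$ be NRD. Let $Q_1,\dots,Q_N$ be any laws on $[0,T]\cup\{\infty\}$, with weights satisfying $\sum_me^{-\omega_m}\le1$. There is a selection rule $\hat m$, using only the data, these laws and weights, and $\gamma$, such that*
$$\mathbf Eh^2(F^T,Q_{\hat m})\le C_\gamma\min_m\Big\{h^2(F^T,Q_m)+\frac{1+\omega_m}{n}\Big\}.$$

Hence any class with a Hellinger $\varepsilon$-net of size at most $e^{n\varepsilon^2}$ can be estimated with risk $O(\varepsilon^2+1/n)$, as for complete independent data.

## 4 Proofs

Theorem 3.1 is proved by a Perron–Frobenius argument on the cone of monotone functions, an idea familiar from monotone Markov chains (Keilson and Kester, 1977). Theorem 3.2 is proved by conditioning on one coordinate, as is usual for spectral independence. The main step is to apply the induction hypothesis only at an almost extremal choice of the $g_i$, where the optimality condition controls the conditional exponential moments.

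Both proofs use the following operator. Let $\mathcal H$ be the Hilbert space of vectors $u=(u_1,\dots,u_n)$ in which $u_i$ is a centred square integrable function of $W_i$, with $\langle u,v\rangle=\sum_i\mathbf Eu_iv_i$. Define
$$(Ru)_i=\sum_{j\ne i}\mathbf E(u_j\mid W_i).$$
The operator $R$ is bounded and self-adjoint, and
$$\langle u,(I+R)u\rangle=\operatorname{Var}\sum_iu_i\ge0.\tag{4.1}$$
So $(V_A)$ means $0\le I+R\le AI$, and it implies $\|R\|\le A$.

We begin with three elementary lemmas.

**Lemma 4.1.** *If the independent vectors $W$ and $W'$ both satisfy $(V_A)$, then so does $((W_i,W_i'))_{i\le n}$. The same holds for $(S_A)$.*

*Proof.* Write $g_i=g_i(W_i,W_i')$. Conditioning on $W'$ and applying (2.1) twice gives
$$\operatorname{Var}\sum_ig_i\le A\sum_i\mathbf E\operatorname{Var}(g_i\mid W_i')+A\sum_i\operatorname{Var}\mathbf E(g_i\mid W_i')=A\sum_i\operatorname{Var}g_i.$$
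The two vectors remain independent given $(W_J,W'_J)$, which proves the second claim. □

For the next lemma put
$$\eta=\max(\|H_n-H\|_\infty,\|H_{1n}-H_1\|_\infty),\qquad \hat w(t)=\frac{1-\hat F_n(t-)}{\bar H_n(t-)},\qquad w(t)=\frac{\bar F(t-)}{\bar H(t-)}=\frac1{\bar G(t-)}.$$
On $[0,T]$ we have $d\hat F_n=\hat w\,dH_{1n}$ and $dF=w\,dH_1$.

**Lemma 4.2.** *If $\eta\le\gamma/2$, then for every bounded measurable $g$ vanishing outside $[0,T]$,*
$$\Big|\int g\,d(\hat F_n-F)\Big|\le\Big|\int gw\,d(H_{1n}-H_1)\Big|+C_\gamma\,\eta\int|g|\,dH_{1n}.\tag{4.2}$$

*Proof.* It suffices to show that $|\hat w-w|\le C_\gamma\eta$ on $[0,T]$. Let $d\hat\Lambda=dH_{1n}/\bar H_n(\cdot-)$ and $d\Lambda=dH_1/\bar H(\cdot-)$. Then
$$(\hat\Lambda-\Lambda)(t)=\int_{[0,t]}\Big(\frac1{\bar H_n(u-)}-\frac1{\bar H(u-)}\Big)dH_{1n}(u)+\int_{[0,t]}\frac{d(H_{1n}-H_1)(u)}{\bar H(u-)}.$$
For $t\le T$, the first term is at most $2\eta/\gamma^2$ in absolute value. The second is at most $C\eta/\gamma$, by integration by parts. The Duhamel equation (Gill and Johansen, 1990) reads
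$$\hat F_n(t)-F(t)=\int_{[0,t]}\{1-\hat F_n(u-)\}\frac{\bar F(t)}{\bar F(u)}\,d(\hat\Lambda-\Lambda)(u).$$
The integrand is a product of two monotone functions with values in $[0,1]$. Another integration by parts gives $|\hat F_n-F|\le C_\gamma\eta$ on $[0,T]$. The denominators of $\hat w$ and $w$ are at least $\gamma/2$, so the claim follows. □

For $y\in\mathbb R^N$, let $y_K$ denote $y$ with its coordinates outside $K$ set to zero.

**Lemma 4.3.** *Let $y=\beta+\xi$ and $\pi\ge0$, and let $\hat K$ minimize $\|y_{K^c}\|^2+\pi(|K|)$. Put $\Omega=\max_K(\|\xi_K\|^2-\frac25\pi(|K|))_+$. Then for every $K$,*
$$\|y_{\hat K}-\beta\|^2\le5\|\beta_{K^c}\|^2+3\pi(|K|)+7\Omega.$$

*Proof.* By minimality,
$$\|y_{K\setminus\hat K}\|^2\le\|y_{\hat K\setminus K}\|^2+\pi(|K|)-\pi(|\hat K|)\le2\|\beta_{K^c}\|^2+2\|\xi_{\hat K}\|^2+\pi(|K|)-\pi(|\hat K|).$$
Consequently
$$\begin{aligned}\|y_{\hat K}-\beta\|^2&\le\|\xi_{\hat K}\|^2+\|\beta_{K^c}\|^2+2\|y_{K\setminus\hat K}\|^2+2\|\xi_K\|^2\\&\le5\|\beta_{K^c}\|^2+\{5\|\xi_{\hat K}\|^2-2\pi(|\hat K|)\}+2\|\xi_K\|^2+2\pi(|K|).\end{aligned}$$
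Now use the definition of $\Omega$. □

**Proof of Theorem 3.1.** Take $W=X$. Let $\mathcal C\subset\mathcal H$ be the cone of vectors whose components are bounded nondecreasing functions. It has three properties.

1. Its linear span is dense, since it contains every vector whose only nonzero component is the centred indicator of a half-line.
2. We have $\langle u,v\rangle\ge0$ for $u,v\in\mathcal C$, since two nondecreasing functions of one real variable have nonnegative covariance.
3. By pairwise NRD, $-R$ maps $\mathcal C$ into itself. Here we use that a bounded function which is monotone on a set of full measure has a monotone extension to the line.

Fix $u\in\mathcal C$, and let $\mu$ be the spectral measure of $-R$ at $u$. By (4.1), $\mu$ is supported in $(-\infty,1]$. By properties 2 and 3, for every $k\ge0$,
$$\int t^{2k+1}d\mu(t)=\langle u,(-R)^{2k+1}u\rangle\ge0.$$
Therefore
$$\int_{t<0}|t|^{2k+1}d\mu(t)\le\int_{[0,1]}t^{2k+1}d\mu(t)\le\|u\|^2.$$
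Letting $k\to\infty$ shows that $\mu((-\infty,-1))=0$.

The spectral projection of $-R$ on $(-\infty,-1)$ thus vanishes on $\mathcal C$, and by property 1 it vanishes on $\mathcal H$. Hence $R\le I$, which is $(V_2)$.

If $X$ is NRD, apply the definition with the conditioning sets $J\cup\{j\}$. This shows that almost every conditional law given $X_J$ is pairwise NRD, and $(S_2)$ follows. □

**Proof of Theorem 3.2.** After shifting and rescaling, (3.1) is the following claim. Let $0<Ab\le1/5$ and $\kappa=A(1+3Ab)$. For $g=(g_1,\dots,g_n)$ with $0\le g_i\le b$, write $u_i=g_i-\mathbf Eg_i$, $S=\sum_iu_i$ and $\sigma^2=\|u\|^2$. Then
$$\Gamma(g):=\log\mathbf Ee^S-\frac\kappa2\sigma^2\le0.\tag{4.3}$$
Note that $\kappa/A\le8/5$ and $\kappa b<1/3$.

We prove (4.3) by induction on $n$, for all laws satisfying $(S_A)$. The case $n=0$ is trivial. Suppose that the claim holds for $n-1$ coordinates, but that $\Gamma^*=\sup_g\Gamma(g)>0$ for some law with $n$ coordinates. Clearly $\Gamma^*\le nb$. For $\epsilon\in(0,1)$ choose $g$ with
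$$\Gamma(g)>\max(0,\Gamma^*-\epsilon^2),$$
and set
$$\ell_i=\frac{\mathbf E(e^S\mid W_i)}{\mathbf Ee^S}\ge e^{-nb}.$$
We shall bound $\sum_i\mathbf E(g_i\log\ell_i)$ from both sides. In this proof, $C$ may depend on $n$, $A$ and $b$, but not on $\epsilon$.

*Upper bound.* Apply the induction hypothesis to the conditional law given $W_i$, and bound the conditional variances by conditional second moments. Almost surely,
$$\log\mathbf E(e^S\mid W_i)\le u_i+(Ru)_i+\frac\kappa2\sum_{j\ne i}\mathbf E(u_j^2\mid W_i).$$
Since $\Gamma(g)>0$, we also have $\log\mathbf Ee^S\ge\frac\kappa2\sum_{j\ne i}\mathbf Eu_j^2$. With $v_j=u_j^2-\mathbf Eu_j^2$, subtraction gives
$$\log\ell_i\le u_i+(Ru)_i+\frac\kappa2(Rv)_i.$$
Multiply by $g_i\ge0$, take expectations and sum over $i$. The right side is centred, so on that side $g_i$ may be replaced by $u_i$. Since $\|v\|\le b\sigma$ and $\|R\|\le A$,
$$\sum_i\mathbf E(g_i\log\ell_i)\le\langle u,(I+R)u\rangle+\frac\kappa2\langle u,Rv\rangle\le\Big(A+\frac{A\kappa b}2\Big)\sigma^2.\tag{4.4}$$

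*Lower bound.* Let $a_i=-g_iI(\ell_i<1+\kappa u_i)$. The functions $g_i+\epsilon a_i$ still take values in $[0,b]$. The functional $g\mapsto\log\mathbf Ee^S$ is convex, and its derivative in the direction $a$ is $\sum_i\mathbf Ea_i(\ell_i-1)$. Expanding the variances, we get
$$\Gamma^*\ge\Gamma(g+\epsilon a)\ge\Gamma(g)+\epsilon\sum_i\mathbf Ea_i(\ell_i-1-\kappa u_i)-\frac\kappa2\epsilon^2nb^2.$$
By the choice of $g$ and $a$, this yields
$$\sum_i\mathbf E\{g_i(1+\kappa u_i-\ell_i)_+\}\le C\epsilon.$$
Next,
$$\log(1+\kappa u_i)-\log\ell_i\le e^{nb}(1+\kappa u_i-\ell_i)_+,$$
and $\log(1+z)\ge z-\frac34z^2$ for $z\ge-\frac13$. We also have $\mathbf Eg_iu_i=\mathbf Eu_i^2$ and $\mathbf Eg_iu_i^2\le b\,\mathbf Eu_i^2$. Together these give
$$\sum_i\mathbf E(g_i\log\ell_i)\ge\Big(\kappa-\frac34\kappa^2b\Big)\sigma^2-C\epsilon.\tag{4.5}$$

*Comparison.* With $\rho=\kappa/A\le8/5$,
$$\kappa-\frac34\kappa^2b-A-\frac{A\kappa b}2=A^2b\Big(3-\frac34\rho^2-\frac12\rho\Big)\ge\frac{A^2b}4.$$
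So (4.4) and (4.5) force $\sigma^2\le C\epsilon$. Since $\mathbf ES=0$ and $|S|\le nb$,
$$\Gamma^*-\epsilon^2<\log\mathbf Ee^S\le\tfrac12e^{nb}\mathbf ES^2\le\tfrac12e^{nb}A\sigma^2\le C\epsilon.$$
Letting $\epsilon\to0$ contradicts $\Gamma^*>0$. This proves (4.3), and hence (3.1).

For $0<\lambda<1/(5Ab)$, the right side of (3.1) is at most $A\sigma^2\lambda^2/\{2(1-5Ab\lambda)\}$. The Chernoff bound for sub-gamma variables (Boucheron *et al.*, 2013, Section 2.4) gives the tail inequality. Finally, (3.2) is the case $A=2$, by Theorem 3.1. □

**Proof of Proposition 3.3.** (a) Join independent pairs $(U_i,1-U_i)$, with $U_i$ uniform on $[0,1]$. The resulting vector is NRD. With $g_i(t)=|t-\frac12|$ for all $i$, we have $\operatorname{Var}S=2\sigma^2$, and $S/\sigma$ converges in law to $N(0,2)$. Let $n\to\infty$ and then $x\to\infty$.

(b) Draw $n$ signs without replacement from an urn containing $2n$ of each sign. Independently, draw $\Theta$ from the Beta$(1,8n)$ law. Given $\Theta$, replace each sign by zero with probability $\Theta$, independently. Then $\mathbf EN\le1/8$. Also, $N$ converges in law to a mixed Poisson variable whose parameter is exponential with mean $1/8$. This limit has tail $9^{-k}$.

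It remains to check NRD. If $X_J$ contains $n_+$ plus signs and $n_-$ minus signs, then
$$\mathbf P(X_i=\pm1\mid X_J)=\frac{8n+n_++n_-}{8n+1+|J|}\cdot\frac{2n-n_\pm}{4n-n_+-n_-}.$$
Raise one entry of $X_J$ from $-1$ to $0$. The probability of $+1$ decreases, and that of $-1$ is multiplied by
$$\frac{8n+n_++n_--1}{8n+n_++n_-}\Big(1+\frac{2n-n_+}{(2n-n_-)(4n-n_+-n_-+1)}\Big)\ge\frac{8n}{8n+1}\Big(1+\frac1{8n}\Big)=1.$$
So $X_i$ decreases stochastically. Raising an entry from $0$ to $1$ is symmetric.

(c) Let $\zeta$ be a centred Gaussian vector with unit variances and correlations $-1/n$, and let $\theta$ be an independent standard normal variable. Put
$$X_i=\chi(\zeta_i,\theta),\qquad\chi(z,\theta)=z+\frac1{2\sqrt n}\sin(\sqrt nz+\theta).$$
The partial derivatives satisfy $\chi_z\ge1/2$ and $|\chi_\theta|\le1/(2\sqrt n)$.

Let $u$ and $v$ be smooth nondecreasing functions of disjoint sets of coordinates, bounded together with their gradients. Let $(\zeta^t,\theta^t)$ be $t(\zeta,\theta)$ plus $\sqrt{1-t^2}$ times an independent copy, and define $X^t$ from it. The Gaussian covariance identity (Houdré *et al.*, 1998) gives
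$$\operatorname{Cov}(u(X),v(X))=\int_0^1\sum_{i\ne j}\mathbf E\Big[\partial_iu(X)\,\partial_jv(X^t)\Big\{\chi_\theta(\zeta_i,\theta)\chi_\theta(\zeta^t_j,\theta^t)-\frac1n\chi_z(\zeta_i,\theta)\chi_z(\zeta^t_j,\theta^t)\Big\}\Big]dt.$$
The expression in braces is nonpositive. By approximation of monotone functions, $X$ is NA.

Modulo $2\pi$, the variable $\sqrt n\zeta_1$ is asymptotically uniform. Hence
$$\mathbf E\{\cos(\sqrt nX_1)\mid\theta\}\to-\frac{\cos\theta}{2\pi}\int_0^{2\pi}\sin y\,\sin(\tfrac12\sin y)\,dy,$$
and the integral is positive. Conditioning on $\theta$ shows that $\operatorname{Var}\sum_i\cos(\sqrt nX_i)\ge cn^2$ for some $c>0$ and all large $n$. A strictly increasing map of the coordinates produces the marginal $F$. □

**Proof of Theorem 3.4.** Let $V_1,\dots,V_n$ be independent uniform variables, independent of $(X,Y)$. By Theorem 3.1 and Lemma 4.1, the triples $(X_i,Y_i,V_i)$ satisfy $(S_2)$. So (3.2) applies to bounded functions of them.

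We first bound $\eta$. The variables $U_i=H(Z_i-)+V_iH\{Z_i\}$ are uniform, and $H_n(t)$ is almost surely their empirical distribution function at $H(t)$. Let $D_l$ be the largest absolute difference between their empirical measure and Lebesgue measure over dyadic intervals of length $2^{-l}$. Binary expansion and monotonicity give, for every $L\ge1$,
$$\|H_n-H\|_\infty\le\sum_{l=1}^LD_l+2^{-L}.\tag{4.6}$$
By (3.2), outside an event of probability at most $\sum_{l\ge1}2^{l+1}e^{-x-2l}<e^{-x}$,
$$D_l\le2\sqrt{2^{-l}(x+2l)/n}+10(x+2l)/n\qquad\text{for all }l\ge1.$$
For $1\le x<n$, take $L=\lceil\log_2(n/x)\rceil$. The right side of (4.6) is then at most
$$C\sqrt{x/n}+CL^2x/n\le C_0\sqrt{x/n},$$
where $C_0\ge1$ is universal. The same argument applies to $H_{1n}$, after replacing $Z_i$ by $\infty$ whenever $\delta_i=0$. Thus $\eta\le C_0\sqrt{x/n}$ with probability at least $1-2e^{-x}$.

If $C_0\sqrt{x/n}>\gamma/2$, then (3.3) is trivial for large $C_\gamma$, since its left side is at most $2\|g\|_\infty$. Otherwise Lemma 4.2 applies on the event just described.

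The variables $\delta_i(gw)(Z_i)$ are bounded by $\|g\|_\infty/\gamma$ and have second moment $\int g^2w\,dF$. By (3.2), outside an event of probability at most $2e^{-x}$, the first term of (4.2) is at most
$$2\Big(\frac xn\int g^2w\,dF\Big)^{1/2}+\frac{20x}{\gamma n}\|g\|_\infty.$$
Similarly, outside an event of probability at most $e^{-x}$,
$$\int|g|\,dH_{1n}\le2\int|g|\,dF+\frac{11x}n\|g\|_\infty.$$
Substituting these bounds in (4.2) completes the proof. □

Below we use (3.3) in the weaker form
$$\Big|\int g\,d(\hat F_n-F)\Big|\le C_\gamma\Big(\|g\|_{L_2(F)}\sqrt{\frac xn}+\|g\|_\infty\frac xn\Big).\tag{4.7}$$

**Proof of Theorem 3.5.** Put $\xi_{jk}=\hat\beta_{jk}-\beta_{jk}$ and $s'=s-(1/p-1/2)_+$. By (2.4) and comparison of the $l_p$ and $l_2$ norms,
$$\|\beta_{j\cdot}\|^2\le C4^{-js'}.\tag{4.8}$$

(i) The triples $(X_i,Y_i,V_i)$ now satisfy $(V_2)$. Summing variances over the dyadic intervals of one level gives $\mathbf ED_l^2\le2/n$. Use (4.6) and its analogue for $H_{1n}$, first with $L=\lceil\log_2n\rceil$ and then with a fixed $L$ such that $2^{-L}\le\gamma/4$. This gives
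$$\mathbf E\eta^2\le C(\log n)^2/n,\qquad\mathbf P(\eta>\gamma/2)\le C/n.$$

On $\{\eta\le\gamma/2\}$, Lemma 4.2 and the bound $\int|\psi_{jk}|\,dH_1\le C2^{-j/2}$ show that
$$|\xi_{jk}|\le\Big|\int\psi_{jk}w\,d(H_{1n}-H_1)\Big|+C\Big|\int|\psi_{jk}|\,d(H_{1n}-H_1)\Big|+C2^{-j/2}\eta.$$
By $(V_2)$, the first two terms have second moments at most $C/n$. On $\{\eta>\gamma/2\}$ we use the deterministic bound $\sum_k|\xi_{jk}|\le C2^{j/2}$, which follows from (2.3). Hence
$$\mathbf E\|\xi_{j\cdot}\|^2\le C\{2^j+(\log n)^2\}/n.$$
Since $s'=s$, (2.3) and (4.8) bound the risk by $C\{2^{j_0(2d+1)}/n+4^{-j_0(s-d)}\}$, which has the stated order.

(ii) Fix $j\le j_1$. Put $L_m=\log(eN_j/m)$ and $a=4d+4$. For $1\le m\le N_j$ there are at most $e^{2mL_m}$ functions
$$g=\sum_{k\in K}\pm\psi_{jk},\qquad|K|=m.$$
Each satisfies $\|g\|^2_{L_2(F)}\le Bm$ and $\|g\|_\infty\le C2^{j/2}$. Apply (4.7) to each of them with $x=(a+3)mL_m$. Since $mL_m\ge\max(m,\log N_j)$, the total exceptional probability is at most $3N_j^{-a}$.

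Let $\xi_{(m)}$ be the $m$th largest of the $|\xi_{jk}|$. Because $2^jL_m\le Cn$, outside the exceptional event we have, for all $m$,
$$m\xi_{(m)}\le C\big(m\sqrt{L_m/n}+2^{j/2}mL_m/n\big)\le C_1m\sqrt{L_m/n}.$$
Here $C_1$ depends only on $B,\gamma,d$ and the basis. As $\sum_{i\le m}L_i\le2mL_m$, it follows that $\|\xi_{jK}\|^2\le\frac25\pi_j(|K|)$ for all $K$, provided that $\tau\ge\tau_0:=5C_1^2$.

The quantity $\Omega_j$ of Lemma 4.3 therefore vanishes outside the exceptional event, and it never exceeds $\|\xi_{j\cdot}\|^2$. Integrating (4.7) gives $\mathbf E\xi_{jk}^4\le C/n^2$. By the Cauchy–Schwarz inequality, $\mathbf E\Omega_j\le CN_j^{1-a/2}/n$, so $\sum_j4^{jd}\mathbf E\Omega_j\le C/n$. Lemma 4.3 and (2.3) now yield
$$\mathbf E\|\tilde f^{(d)}-f^{(d)}\|_2^2\le C\Big(\sum_{j\le j_1}4^{jd}r_j+\sum_{j>j_1}4^{jd}\|\beta_{j\cdot}\|^2+\frac1n\Big),\tag{4.9}$$
where $r_j=\min_K\{\|\beta_{jK^c}\|^2+\pi_j(|K|)\}$.

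Let $2^{j_0}\asymp n^{1/(2s+1)}$. For $j\le j_0$, keeping all indices gives $r_j\le C2^j/n$. For $j>j_0$ and $p\ge2$, keeping none gives $r_j\le C4^{-js}$. Both contributions to (4.9) have the required order.

For $j=j_0+i$ with $i\ge1$ and $p<2$, take $K=\{k:|\beta_{jk}|>n^{-1/2}\}$. By (2.4), both $|K|$ and $n\|\beta_{jK^c}\|^2$ are at most
$$n^{p/2}\|\beta_{j\cdot}\|_{l_p}^p\le C2^j2^{-ip(s+1/2)}.$$
Since $m\log(eN_j/m)$ increases on $(0,N_j]$, we obtain
$$4^{jd}r_j\le C\,\frac{2^{j_0(2d+1)}}n\,(1+i)\,2^{-i\{p(s+1/2)-2d-1\}}.$$
This is summable in $i$ by the condition on $p$, and the sum has the required order.

It remains to bound the second sum in (4.9). We claim that $s'-d>(s-d)/(2s+1)$.

- If $p\ge2$, this holds because $s'=s$.
- If $p<2$ and $d=0$, it holds because $s>1/p$ gives $s'>1/2$.
- If $p<2$ and $d\ge1$, the condition on $p$ reads $1/p-1/2<(s-d)/(2d+1)$. Hence $s'-d>\frac23(s-d)$, which suffices since $s>1$.

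By (4.8), the second sum is therefore at most $C(\log n/n)^{2(s'-d)}$, which is negligible. □

**Proof of Theorem 3.6.** We use the bounded tests of Baraud and Birgé (2018). Let $q_m$ be densities of the $Q_m$ with respect to a common measure. Put $h_m=h(F^T,Q_m)$ and
$$t_{mm'}=\frac{\sqrt{q_{m'}}-\sqrt{q_m}}{\sqrt{q_{m'}}+\sqrt{q_m}}\in[-1,1],\qquad 0/0=0.$$
Fix $m$ and $m'$, and write $t=t_{mm'}$. Take a measure that also dominates $F^T$, and let $y,z,z'$ be the square roots of the densities of $F^T,Q_m,Q_{m'}$. With $c=(z+z')/2$ we have $2tc=z'-z$ and $\int tc^2=0$. Also $\|y-c\|\le(h_m+h_{m'})/2$. Therefore
$$\int t\,dF^T=\int t(y-c)^2+\tfrac12(h_m^2-h_{m'}^2)\le\tfrac32h_m^2-\tfrac16h_{m'}^2,$$
and
$$\|t\|_{L_2(F^T)}\le\|tc\|+\|y-c\|\le h_m+h_{m'}.$$

Let $\hat F_n^T$ agree with $\hat F_n$ on $[0,T]$ and put its remaining mass at $\infty$. With $g=\{t-t(\infty)\}I_{[0,T]}$,
$$\int t\,d(\hat F_n^T-F^T)=\int g\,d(\hat F_n-F).$$
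We have $\|g\|_\infty\le2$. Since $F^T\{\infty\}\ge\gamma$, we also have $\|g\|_{L_2(F)}\le(1+\gamma^{-1/2})(h_m+h_{m'})$.

Apply (4.7) to each pair, with $x+\omega_m+\omega_{m'}$ in place of $x$, and use the arithmetic–geometric mean inequality. There is a constant $C_2$, depending only on $\gamma$, such that with probability at least $1-5e^{-x}$, for all $m$ and $m'$,
$$\int t_{mm'}\,d\hat F_n^T\le2h_m^2-\tfrac1{12}h_{m'}^2+\frac{C_2}n(x+\omega_m+\omega_{m'}).$$

Define the antisymmetric statistic
$$D(m,m')=\int t_{mm'}\,d\hat F_n^T+C_2(\omega_m-\omega_{m'})/n,$$
and let $\hat m$ minimize $\max_{m'}D(m,m')$. On the event above, $D(m,m')\le e_m-h_{m'}^2/12$, where $e_m=2h_m^2+C_2(x+2\omega_m)/n$. Hence, for every $m$,
$$\tfrac1{12}h^2_{\hat m}\le e_m+D(\hat m,m)\le e_m+\max_{m'}D(m,m')\le2e_m.$$
Integrating over $x\ge1$ finishes the proof. □
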